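# Certificates and matching low-degree bounds for arctangent model comparison in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The arctangent criterion may select the correct model without providing an efficient proof that this model has the smaller score. We study the difference for $N=q^\alpha$ observations with independent standard Gaussian features and errors, comparing a true zero model with a $q$-coefficient alternative at a fixed loss scale $a$ and a logarithmic penalty. Selection is consistent for every $\alpha>1$. Outside stated boundary cases, we determine an exponent above which a polynomial-time certificate succeeds with high probability, and below which low-degree polynomials cannot distinguish the observations from data with the opposite ordering. The latter is evidence of hardness rather than a bound for all algorithms. On sufficiently small centered coefficient cubes, the exponent is fixed by one-sided approximation of the cusp and runs through $3,5,7,\ldots$ as $a$ decreases. With unrestricted coefficients, it equals three for $a\ge3$ and is asymptotic to $\pi^2/(3a^2\log(1/a))$ as $a\to0$.

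**Keywords.** Arctangent loss, Model selection, Global optimization, Certification, One-sided approximation, Low-degree polynomials.

**2010 Mathematics Subject Classification.** 90C26, 62J05, 41A29, 68Q17.

## 1. Introduction

To verify that a small model wins a comparison, one must bound the loss of every fit of its larger competitor from below. Tola et al. [19] do this for the arctangent general least deviations (GLDM) loss by chords and subdivision, and their five-coefficient searches exhaust the work budget. They also observe that the empirical loss is concave between residual hyperplanes, so that all positive population curvature is supplied by the cusp. We ask how many observations are needed before this curvature can be verified, and the comparison certified, in time polynomial in the dimension.

We treat independent Gaussian features and errors, with a true zero model. A displacement of length $R$ moves about $NR$ residuals across the cusp. The comparison is decided near $R=\sqrt{q/N}$, where only about $\sqrt{Nq}$ rows contribute. Their first $2k$ moments guarantee a fraction $\beta_k$ of the cusp curvature, and this fraction must outweigh the concavity of the remaining loss. Checking those moments takes about $q^k$ rows, which leads to $N=q^{2k-1}$. Theorem 5.3 combines this exponent with a second one for distant fits. It gives a certificate above their maximum and, outside boundary cases, a low-degree obstruction below it. The cusp exponent is the maximum on small boxes, for $a\ge3$, and for small $a$. Theorem 3.4 also encloses the unrestricted minimum when the true coefficients are unknown.

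Landscape theorems for smooth robust losses [16, 17] describe typical samples without certifying a given one, and benign geometry can fail to transfer for nonsmooth losses [21]. The closest threshold known to us is that of Chen and d'Orsi [4], who certify well-spreadness of a Gaussian design at $N\gtrsim q^2$ and give a matching low-degree bound. Moment tests with polynomial minorants come from testable learning [9, 18], including tests restricted to bands [10], and Li [13] uses quadrature to limit moment certificates. Our obstruction uses quiet planting [1], moment matching along a hidden direction [6, 7], and the Hermite calculation of [5, 15]. The contribution here is the exact order needed at a cusp, the near doubling of the sample exponent that results, and its dependence on the loss scale.

## 2. Comparison problem and polynomial minorants

2.1. **Gaussian observations and certified comparisons.** Let $y_i=X_i\theta^0+e_i$, $1\le i\le N$, where all entries of the rows $X_i\in\mathbb R^q$ and all errors are independent standard normal variables. Define

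$$F(\theta)=\sum_{i=1}^N\rho(y_i-X_i\theta),\qquad \rho(r)=\arctan(|r|/a),\qquad B=[-b/\sqrt q,\,b/\sqrt q]^q. \tag{2.1}$$

The scale $a>0$ and half-diagonal $b\in(0,\infty]$ are fixed, with $B=\mathbb R^q$ when $b=\infty$. Throughout, $q\to\infty$ and $N$ is bounded by a fixed power of $q$. High probability means probability tending to one.

Let $\mathbb Q$ be the law with $\theta^0=0$. The scores of [19] for the zero model and its competitor are

$$C_0=2F(0),\qquad C_1=2\inf_BF+2\Delta,\qquad \Delta=\lambda_Nq/2 .$$

For model comparisons we assume

$$\Delta/q\to\infty,\qquad \Delta/N\to0. \tag{2.2}$$

A *certifier* is an algorithm that, on every data set, accepts only if $C_0<C_1$. Gaussianity may be used to prove that it accepts, but not to justify its conclusion. Arithmetic and evaluations of fixed univariate functions are taken to be exact, and algorithms may use constants depending on $a,b$.

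2.2. **Curvature supplied by the cusp.** Let $Z$ be standard normal, with law $\gamma$ and density $g$, and put $g_0=g(0)$. Write $\rho(r)=|r|/a-S(r)$. Then

$$S''(r)=\frac{2a|r|}{(a^2+r^2)^2}\le\frac9{8\sqrt3\,a^2},$$

and $S''$ is $2/a^3$-Lipschitz. Set

$$\psi(r)=\frac{a\operatorname{sign}r}{a^2+r^2},\qquad d(w,r)=|r-w|-|r|+w\operatorname{sign}r\ge0,$$

where $\operatorname{sign}0$ may be any number in $[-1,1]$. For $r>0$, $d(w,r)=2(w-r)_+$. Taylor's theorem for $S$ gives

$$\left|\rho(r-w)-\rho(r)+\psi(r)w-\frac{d(w,r)}a+\frac{S''(r)w^2}2\right|\le\frac{|w|^3}{3a^3}. \tag{2.3}$$

The cusp contributes population curvature $2g_0/a$ [19, Proposition 2.3]. The fraction canceled by $S$ is

$$\kappa=\kappa(a)=\frac a{2g_0}\mathbb ES''(Z)=\int_0^\infty\frac{e^{-a^2w/2}}{(1+w)^2}\,\mathrm dw. \tag{2.4}$$

It decreases strictly from one to zero, and integration by parts gives $1-\kappa\sim a^2\log(1/a)$ as $a\to0$.

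The population loss at distance $R$ from $\theta^0$ is $\ell(R)=\mathbb E\rho(\sqrt{1+R^2}\,Z)$. By the heat equation,

$$\frac{\mathrm d}{\mathrm dv}\mathbb E\rho(\sqrt v\,Z)=\frac{g_0}{a\sqrt v}\{1-\kappa(a/\sqrt v)\}.$$

Since $1-\kappa$ is concave in $a^2$ and vanishes at zero, the term in braces is at least $(1-\kappa)/v$ for $v\ge1$. Hence

$$\ell(R)-\ell(0)\ge\frac{2g_0}a(1-\kappa)\{1-(1+R^2)^{-1/2}\}. \tag{2.5}$$

The following standard localization argument supplies the statistical benchmark.

**Proposition 2.1** (Correct selection)**.** *If $q/N\to0$, then*

$$\sup_\theta|F(\theta)-N\ell(\|\theta-\theta^0\|)|=O_{\mathbb P}(\sqrt{Nq}),\qquad F(\theta^0)-\inf_{\mathbb R^q}F=O_{\mathbb P}(q).$$

*In particular, (2.2) implies $\mathbb Q(C_0<C_1)\to1$.*

*Proof.* Write $\rho(r)=\int_0^\infty\mathbf 1\{|r|>s\}\rho'(s)\,\mathrm ds$. The sets $\{|y-X\theta|>s\}$ have VC dimension $O(q)$, so the VC maximal inequality [2] gives the first bound. With (2.5), it excludes improvements on $F(\theta^0)$ at distance greater than one, with high probability.

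By symmetrization and contraction [2], the supremum over $\|\theta-\theta^0\|\le R$ of the absolute centered increment of $F$ has mean at most $4R\sqrt{Nq}/a$. Take $R=2^jM\sqrt{q/N}\le2$. By (2.5) and Markov's inequality, the shell between radii $R/2$ and $R$ contains an improvement with probability at most $C2^{-j}/M$. Within radius $M\sqrt{q/N}$, the largest improvement has mean at most $4Mq/a$. Sum over $j\ge1$ and take $M$ large. □

2.3. **Curvature guaranteed by finitely many moments.** For $m\ge1$ and a continuous $f\ge0$ of at most linear growth, define

$$\mathcal L_mf=\sup\{\mathbb EP(Z):P\le f\text{ on }\mathbb R,\ \deg P\le2m\}.$$

Let $\mathcal M_m$ consist of the finitely supported probability laws with Gaussian moments through order $2m$. We need a form of classical moment duality [12].

**Lemma 2.2** (Duality)**.** *One has $\mathcal L_mf=\inf_{\mu\in\mathcal M_m}\int f\,\mathrm d\mu$. The infimum is unchanged if the moment of order $2m+1$ must also be Gaussian.*

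*Proof.* Let $n$ be $2m$ or $2m+1$. The infimum of $\int f\,\mathrm d\mu$ over finitely supported laws with $n$ prescribed moments is a finite convex function on the convex hull of $\{(t,\ldots,t^n):t\in\mathbb R\}$. The Gaussian moment vector is interior, because every nonzero nonnegative polynomial has positive Gaussian mean. A subgradient there gives a minorant $P$ of degree at most $n$ whose Gaussian mean equals the infimum. Linear growth of $f$ excludes degree $2m+1$. The reverse inequality follows by integrating any minorant. □

Put

$$\omega_m(s)=\mathcal L_m(|\cdot-s|)-|s|=\mathcal L_m(d(\cdot,s)),\qquad \beta_m=\int_{\mathbb R}\omega_m(s)\,\mathrm ds. \tag{2.6}$$

The function $\omega_m$ is even, continuous, nonincreasing in $|s|$, and takes values in $[0,1]$. Since $\int(\mathbb E|Z-s|-|s|)\,\mathrm ds=1$, we have $\beta_m\le1$. Let $H_m$ be the orthonormal Hermite polynomial of degree $m$ and $x_m$ its largest zero.

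**Proposition 2.3** (Cusp constants)**.** *One has $\omega_m(s)>0$ exactly when $|s|<x_m$, and $0=\beta_1<\beta_2<\cdots<1$. For $|s|\le1$,*

$$\omega_2(s)=\frac1{\sqrt{s^4-3s^2+3}}-|s|,\qquad\text{so that}\qquad \beta_2=2\int_0^1\frac{\mathrm ds}{\sqrt{s^4-3s^2+3}}-1. \tag{2.7}$$

*Proof.* A minorant $P$ of $2(t-s)_+$ has a nonpositive coefficient of $t^{2m}$. The $m$-point Gauss rule is exact through degree $2m-1$ and underestimates $\mathbb EZ^{2m}$, so it bounds $\mathbb EP(Z)$ from above. This gives $\omega_m(s)=0$ for $s\ge x_m$.

Suppose $\omega_m(s)=0$ with $0\le s<x_m$. A minimizing sequence in Lemma 2.2 has a weak limit point $\mu$ supported on $(-\infty,s]$, with Gaussian moments through order $2m-1$. For $p=H_m/(t-x_m)$ this gives the contradiction

$$0=\int(t-x_m)p^2\,\mathrm d\mu\le(s-x_m)\mathbb Ep(Z)^2<0.$$

Strict increase of $\beta_m$ follows from $\omega_{m+1}\ge\omega_m$ and $0=x_1<x_2<\cdots$.

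For $0\le s<1$, put $c=1-s^2$, $\Gamma=s^4-3s^2+3$ and $w=(ct-s)/\sqrt\Gamma$. Since $|w|<1$ at $t=s$, the quartic $P(t)=(t-s)(3w-w^3)/2$ lies below $|t-s|$, with equality at $t=s$ and $w=\pm1$. These three points are the zeros of

$$c(t^3-3t)-s(3-s^2)(t^2-1),$$

which is orthogonal to $1$ and $t$. They therefore carry a positive quadrature rule exact through degree four, so $P$ is optimal. Finally, $\mathbb E(Z-s)(cZ-s)=1$ and $\mathbb E(Z-s)(cZ-s)^3=\Gamma$ give $\mathbb EP(Z)=\Gamma^{-1/2}$. □

For displacements that do not tend to zero, define

$$\Lambda_m(R)=\int\mathcal L_m\big(\rho(y-R\,\cdot)\big)g(y)\,\mathrm dy-\ell(0),\qquad A_m=\inf_{0<R\le b,\ R<\infty}\frac{\Lambda_m(R)}{\min\{R^2,1\}}.$$

The two orders used below are

$$k_0=\min\{m:\beta_m>\kappa\}\ge2,\qquad k_1=\min\{m\ge k_0:A_m>0\}. \tag{2.8}$$

Neither depends on $q$ or $N$. Proposition 5.2, which does not use Sections 3 and 4, shows that both are finite.

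## 3. Global enclosures from Gram matrices

3.1. **A deterministic certificate.** Fix a center $z$, with residuals $r_i=y_i-X_iz$. Let $\Phi_m(x)$ list the orthonormal Hermite polynomials on $\mathbb R^q$ of total degree at most $m$. For an interval $I$, set

$$G_m(I)=\frac1{N\gamma(I)}\sum_{r_i\in I}\Phi_m(X_i)\Phi_m(X_i)^{\mathsf T}.$$

Given $0<\epsilon<1$, we say that $I$ *passes at order $m$* if $\|G_m(I)-\mathrm{Id}\|\le\epsilon$ in operator norm.

**Lemma 3.1** (Transfer to all directions)**.** *If $I$ passes at order $m$, $\|u\|=1$ and $0\le f(t)\le2+2t^2$, then*

$$\sum_{r_i\in I}f(X_iu)\ge N\gamma(I)(\mathcal L_mf-8\epsilon).$$

*Proof.* It suffices to consider minorants $P$ with $\mathbb EP(Z)\ge0$. The nonnegative univariate polynomials $2+2t^2$ and $2+2t^2-P$ are sums of squares of polynomials of degree at most $m$, and have Gaussian means at most four. Their sums over $r_i\in I$, divided by $N\gamma(I)$, are therefore within $4\epsilon$ of those means. Subtract the two estimates. □

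---

**Algorithm 1** Verification of a center.

Inputs: $X,y,z$ and an allowance $\Delta>0$. The constants are $\eta,R_0,\epsilon\in(0,1)$, with $1/\epsilon$ an integer. Put $J=\lceil2x_{k_0}/\eta\rceil$ and $R_*=\epsilon\sqrt{\Delta/N}$.

1. For each power of two $h\in[\eta R_*/2,\eta R_0]$ and $1\le j\le J$, test the intervals $\pm((j-1)h,jh]$ at order $k_0$.
2. Partition $[-1/\epsilon,1/\epsilon]$ into intervals of length $\epsilon$ and test them at order $k_1$. Test $\mathbb R$ at order two.
3. With $W=\sum_i\psi(r_i)X_i^{\mathsf T}$ and $V=\sum_iS''(r_i)X_i^{\mathsf T}X_i$, test
$$\|W\|\le\epsilon\sqrt{N\Delta},\qquad\|V\|\le N(2g_0\kappa/a+\epsilon),\qquad F(z)\le N(\ell(0)+\epsilon).$$

Accept if every test succeeds.

---

**Theorem 3.2** (Validity on every data set)**.** *The constants can be chosen, depending only on $a,b$, so that acceptance implies $F(z+\theta)\ge F(z)-\Delta/2$ whenever $\|\theta\|\le b$.*

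*Proof.* Write $\theta=Ru$ with $\|u\|=1$, and put $t_i=X_iu$. The test on $\mathbb R$ gives $\sum t_i^4\le6N$, hence $\sum|t_i|^3\le4N$. By (2.3),

$$F(z+Ru)-F(z)\ge-\epsilon R\sqrt{N\Delta}+\frac1a\sum_id(Rt_i,r_i)-NR^2\left(\frac{g_0\kappa}a+\frac\epsilon2+\frac{4R}{3a^3}\right). \tag{3.1}$$

For $R\le\min\{R_*,R_0\}$, dropping the nonnegative sum leaves a lower bound $-C\epsilon^2\Delta$.

For $R_*\le R\le R_0$, choose the tested width $h\in(\eta R/2,\eta R]$. If $r_i\in\pm((j-1)h,jh]$, then $d(Rt_i,r_i)\ge2R(\pm t_i-jh/R)_+$. Each of these intervals has Gaussian measure between $hg(J\eta R_0)$ and $h$. Monotonicity and the support of $\omega_{k_0}$ give

$$\frac hR\sum_{j=1}^J\omega_{k_0}(jh/R)\ge\int_\eta^\infty\omega_{k_0}(s)\,\mathrm ds\ge\frac{\beta_{k_0}}2-\eta.$$

Lemma 3.1 now yields

$$\sum_id(Rt_i,r_i)\ge NR^2\{g(J\eta R_0)(\beta_{k_0}-2\eta)-16J\eta\epsilon\}.$$

Put $c=g_0(\beta_{k_0}-\kappa)/(2a)>0$. Choose first $\eta$, then $R_0$, and then $\epsilon$ sufficiently small. The right side of (3.1) is then at least

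$$cNR^2-\epsilon R\sqrt{N\Delta}\ge-\epsilon^2\Delta/(4c).$$

For $R_0\le R\le b$, take an interval $I$ of the partition in step 2. If $r_i,y\in I$, then $\rho(r_i-Rt_i)\ge\rho(y-Rt_i)-\epsilon/a$. Apply Lemma 3.1, average over $y\in I$ with density $g/\gamma(I)$, and sum over $I$. The omitted part of the integral defining $\Lambda_{k_1}$ is at most $(\pi/2)\Pr(|Z|>1/\epsilon)$. Thus

$$F(z+Ru)-F(z)\ge N\{\Lambda_{k_1}(R)-C\epsilon\}\ge N(A_{k_1}R_0^2-C\epsilon).$$

A final reduction of $\epsilon$ proves the assertion in all three ranges. □

The minorants enter the proof and the choice of constants. The algorithm itself only tests matrices of size at most $\binom{q+k_1}{k_1}$.

3.2. **Acceptance on Gaussian data.** We use the matrix Chernoff inequality [20] in the following form. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $M$, whose mean has smallest eigenvalue $\mu$. For $0<t<1$, its extreme eigenvalues lie between $1-t$ times the smallest and $1+t$ times the largest eigenvalue of the mean, except with probability $2n\exp(-t^2\mu/(3M))$.

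**Lemma 3.3** (Uniformity in the center)**.** *Fix $m,\epsilon,K,c>0$ and a sequence $\delta_q\to0$. Take polynomially many deterministic intervals $I\subset[-K,K]$ with $N\gamma(I)\ge cq^m\log^2q$. With high probability, all pass at order $m$ for every center with $\|z-\theta^0\|\le\delta_q$. The same holds for $I=\mathbb R$ if $N\ge cq^m\log^2q$.*

*Proof.* The bounds $H_j(t)^2\le C(1+t^2)^j$, $j\le m$, imply $\|\Phi_m(x)\|^2\le C(1+q+\|x\|^2)^m$. A polynomial of degree at most $m$ satisfies $\|\partial_uP\|_2\le\sqrt m\|P\|_2$ in Gaussian norm for unit $u$, and hence

$$|\partial_uP(x)|\le\sqrt m\,\|P\|_2\|\Phi_{m-1}(x)\|.$$

Let $\Pi$ be the projection onto the ball of radius $2\sqrt q$. Then $\Phi_m\circ\Pi$ is bounded by $Cq^{m/2}$ and is $Cq^{(m-1)/2}$-Lipschitz. With high probability all rows lie in this ball, so it suffices to treat the matrices formed from $\Phi_m(\Pi X_i)$.

Fix $I$ and $v=z-\theta^0$. The number $n$ of residuals in $I$ is binomial with mean $(1+o(1))N\gamma(I)$. A fixed relative deviation has probability at most $2\exp(-c'N\gamma(I))$. Given all residuals, the selected rows are independent Gaussians with means $-r_iv/(1+\|v\|^2)$ and covariance $\mathrm{Id}-vv^{\mathsf T}/(1+\|v\|^2)$.

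Their density ratios to the standard Gaussian depend on one coordinate and tend to one in $L^2$, uniformly for $|r_i|\le K$. Cauchy–Schwarz and hypercontractivity, $\|P\|_4\le3^{m/2}\|P\|_2$ [11], show that each conditional second-moment matrix of $\Phi_m$ is $\mathrm{Id}+o(1)$. Inserting $\Pi$ changes it by $O(q^me^{-c'q})$.

By the matrix Chernoff inequality, the extreme singular values of the matrix with selected rows $\Phi_m(\Pi X_i)^{\mathsf T}$ have conditional medians $(1+o(1))\sqrt n$. They are $Cq^{(m-1)/2}$-Lipschitz functions of the underlying standard Gaussian variables. Gaussian concentration [2] bounds the probability of a fixed relative deviation by

$$2\exp(-c'n/q^{m-1})\le2\exp(-c''q\log^2q).$$

An $N^{-2}$-net of the centers has $\exp(O(q\log q))$ points. Take a union bound over this net and over the intervals, each enlarged and shrunk by $2\sqrt q/N^2$ at both ends. These changes multiply $\gamma(I)$ by $1+o(1)$. The rows selected at any center contain those of the shrunken interval, and are contained in those of the enlarged interval, at the nearest net point. Positive semidefiniteness of the summands completes the argument. For $I=\mathbb R$, apply the Chernoff inequality directly. □

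**Theorem 3.4** (Efficient certification)**.** *Suppose*

$$N\ge q^{k_1}\log^2q,\qquad N\Delta\ge q^{2k_0}\log^4q. \tag{3.2}$$

*(i) Under (2.2), Algorithm 1 with $z=0$ is a polynomial-time certifier and accepts with $\mathbb Q$-probability tending to one.*

*(ii) Let $b=\infty$ and let $\theta^0$ be arbitrary and unknown, without assuming (2.2). With high probability, polynomially many convex quadratic programs produce a center $z$ that Algorithm 1 accepts. Acceptance certifies $F(z)-\Delta/2\le\inf_{\mathbb R^q}F\le F(z)$.*

*Proof.* Step 1 uses $O(\log N)$ intervals, each with $N\gamma(I)\ge c\sqrt{N\Delta}$. Lemma 3.3 therefore covers steps 1 and 2 at any center with $\|z-\theta^0\|=o_{\mathbb P}(1)$. At $\theta^0$, the matrix $V$ has mean $N(2g_0\kappa/a)\mathrm{Id}$, and the truncated Chernoff bound gives $\|V\|\le N(2g_0\kappa/a+o_{\mathbb P}(1))$. By Hölder's inequality and the third-moment bound preceding (3.1), moving the center changes $V$ by at most $8N\|z-\theta^0\|/a^3$ in norm. Proposition 2.1 covers the test on $F(z)$. Only the test on $W$ remains.

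In (i), $\mathbb E\|W\|^2\le Nq/a^2=o(N\Delta)$. Validity follows from Theorem 3.2, since $B$ lies in the ball of radius $b$.

In (ii), start from the least-squares estimate $z^0$, for which $\|z^0-\theta^0\|=o_{\mathbb P}(1)$. Run the proximal weighted absolute-deviation iteration of [19], with unit proximal coefficient, on $z^0+[-1,1]^q$. Each step is a convex quadratic program. By [19, Proposition 3.1], a step of length $s$ reduces $F$ by at least $s^2/2$, and at its endpoint the box-constrained objective has a subgradient of norm at most $Ms$, where

$$M=1+\frac9{8\sqrt3\,a^2}\sum_i\|X_i\|^2=O_{\mathbb P}(Nq).$$

Since $0\le F\le\pi N/2$, one of the first $\lceil\pi NM^2\rceil$ steps has $Ms\le1$. Let $z$ be its endpoint. From $F(z)\le F(z^0)$, Proposition 2.1 and (2.5), we obtain $\|z-\theta^0\|=o_{\mathbb P}(1)$. Thus $z$ is interior with high probability. One further quadratic program chooses the signs at zero residuals so that $\|W\|\le1$. □

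For $a\ge3$, Proposition 5.2 gives $k_0=k_1=2$. Once $N\ge q^2\log^2q$, the enclosure in (ii) can then have width at most $q^4\log^4q/N$. Any fixed absolute tolerance is reached with $O(q^4\log^4q)$ observations and no subdivision of the coefficient space.

## 4. A matching low-degree obstruction

Call the comparison *obstructed at degree $D=D_q$* if there are laws $\mathbb P$ for $(X,y)$ such that

$$\mathbb P(C_1<C_0)\to1,\qquad|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}. \tag{4.1}$$

The second bound must hold uniformly over all $f\in L^2(\mathbb Q)$ that are polynomials of degree at most $D$ in $X$, with arbitrary dependence on $y$. A certifier accepts with $\mathbb P$-probability tending to zero. If it succeeds under $\mathbb Q$, it distinguishes two laws that these polynomials cannot separate.

**Theorem 4.1** (Hidden reversal of the ordering)**.** *Assume (2.2), and fix $m\ge2$ and $\delta>0$. The comparison is obstructed at every degree $D=o(q^{\delta/m})$ in each of the following cases:*

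*(a) $\beta_{m-1}<\kappa$ and $\sqrt{N\Delta}\le q^{m-\delta}$;*

*(b) $A_{m-1}<0$ and $N\le q^{m-\delta}$.*

*Proof.* Draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$. Given $u$, generate independent observations as follows. The response $y_i$ is standard normal, the projection $T_i=X_iu$ has conditional law $\mu_{y_i}$, and the component of $X_i$ orthogonal to $u$ is an independent standard Gaussian.

Each $\mu_y$ will be either $\gamma$ or one of finitely many fixed laws with Gaussian moments through order $2m-1$. These are obtained from Lemma 2.2 and then smoothed by replacing $T$ with $\sqrt{1-\vartheta^2}\,T+\vartheta Z$, for an independent $Z$ and a small fixed $\vartheta>0$. Smoothing preserves the matched moments, changes Lipschitz integrals arbitrarily little, and makes $\mathrm d\mu_y/\mathrm d\gamma$ bounded. Let $p$ be the probability that $\mu_{y_i}\ne\gamma$.

*Reversal near the cusp.* In case (a), partition $(0,K]$ into intervals $(s_j,s_j+\eta]$. For $s$ in such an interval, choose one law $\nu_s$ with

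$$\int2(t-s_j)_+\,\nu_s(\mathrm dt)<\omega_{m-1}(s_j)+\eta.$$

Take $\nu_s=\gamma$ for $s>K$, and reflect these laws for $s<0$. Monotonicity gives

$$\beta':=\iint d(t,s)\,\nu_s(\mathrm dt)\,\mathrm ds\le\beta_{m-1}+2\eta+2K\eta+4\int_K^\infty\mathbb E(Z-s)_+\,\mathrm ds.$$

Fix $K$ large and then $\eta$ small, so that $\beta'<\kappa$. Set $R=M\sqrt{\Delta/N}$, with $M$ constant, and $\mu_y=\nu_{y/R}$. Then $R\to0$, so $Ru\in B$ eventually. Conditionally on $y_i$, the variable $T_i$ has mean zero, variance one and a uniformly bounded third absolute moment. By (2.3) and the substitution $y=Rs$,

$$\mathbb E\{\rho(y_i-RT_i)-\rho(y_i)\}\le-\frac{g_0}a(\kappa-\beta')R^2+O(R^3).$$

Each increment has variance at most $R^2/a^2$. Consequently

$$F(Ru)-F(0)\le-\left\{\frac{g_0}a(\kappa-\beta')-o(1)\right\}M^2\Delta+O_{\mathbb P}(\sqrt\Delta).$$

For large fixed $M$, this is below $-\Delta$ with high probability. Also $Np\le NKR\le Cq^{m-\delta}$.

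*Reversal at a fixed distance.* In case (b), fix a finite $R\le b$ with $\Lambda_{m-1}(R)<0$. Partition $[-K,K]$ into intervals of length $\eta$. On each, use a law within $\eta$ of the infimum for $\rho(y'-R\,\cdot)$, where $y'$ is an endpoint, and use $\gamma$ outside $[-K,K]$. The mean increment is at most

$$\Lambda_{m-1}(R)+\eta+2\eta/a+\frac\pi2\Pr(|Z|>K),$$

which is negative for suitable $K,\eta$. The law of large numbers and $\Delta=o(N)$ give the reversal. Here $Np\le q^{m-\delta}$.

*Indistinguishability.* Expand $\mathrm d\mu_y/\mathrm d\gamma=\sum_j\zeta_j(y)H_j$ and put $c_j=\mathbb E\zeta_j(Z)^2$. Then $c_0=1$, $c_j=0$ for $1\le j<2m$, and Parseval's identity gives $\sum_{j\ge1}c_j\le Cp$.

Let $L$ be the orthogonal projection of $\mathrm d\mathbb P/\mathrm d\mathbb Q$ onto the functions allowed in (4.1), and let $u'$ be an independent copy of $u$. For fixed $u,u'$,

$$\mathbb E_{\mathbb Q}H_j(X_iu)H_l(X_iu')=\mathbf 1\{j=l\}\langle u,u'\rangle^j.$$

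Comparison of Rademacher and Gaussian moments gives $0\le\mathbb E\langle u,u'\rangle^j\le(j/q)^{j/2}$. Since $D\le q$ eventually,

$$\mathbb E_{\mathbb Q}L^2=\sum_{j_1+\cdots+j_N\le D}\mathbb E\langle u,u'\rangle^{j_1+\cdots+j_N}\prod_ic_{j_i}\le\{1+Cp(D/q)^m\}^N=1+o(1).$$

Apply Cauchy–Schwarz to $\mathbb E_{\mathbb Q}[(L-1)(f-\mathbb E_{\mathbb Q}f)]$ to obtain (4.1). □

Case (a) alters only $O_{\mathbb P}(\sqrt{N\Delta})$ rows, all of which the zero model already fits closely. The theorem is unconditional as a statement about polynomials. It does not prove that every polynomial-time certifier fails.

## 5. Evaluation of the sample-size exponent

5.1. **Sharp asymptotics of the cusp constants.** Define

$$U_m^\pm(s)=\sup_{\mu\in\mathcal M_m}\left(\pm\int|t-s|\,(\mu-\gamma)(\mathrm dt)\right)_+.$$

Lemma 2.2 gives $\int U_m^-=1-\beta_m$. We use the following extremal result [3, 14]. For each $h>0$ there are real entire functions $M_-(x)\le|x|\le M_+(x)$, with Fourier transforms supported in $[-2\pi/h,2\pi/h]$, whose errors $E_\pm(x)=\pm(M_\pm(x)-|x|)$ satisfy

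$$\int E_-=h^2/6,\qquad\int E_+=h^2/12. \tag{5.1}$$

**Lemma 5.1** (Unresolved curvature)**.** *As $m\to\infty$,*

$$1-\beta_m\sim\frac{\pi^2}{6m},\qquad\int U_m^+\le\frac{\pi^2+o(1)}{12m}.$$

*The distribution function of every $\mu\in\mathcal M_m$ is uniformly within $Cm^{-1/2}$ of that of $\gamma$.*

*Proof. Low frequencies.* Fix $0<\varepsilon<1$ and let $\Xi=2(1-\varepsilon)\sqrt m$. Put

$$b_j(\xi)=e^{-\xi^2/2}\frac{(i\xi)^j}{\sqrt{j!}},\qquad p_\xi=\sum_{j<m}b_j(\xi)H_j.$$

The recurrence $tH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ gives

$$\partial_\xi p_\xi-itp_\xi=i\sqrt m\,(b_mH_{m-1}-b_{m-1}H_m).$$

The polynomials $H_0,\ldots,H_m$ are orthonormal for both $\mu$ and $\gamma$. The numbers $|b_j|^2$ are Poisson probabilities with mean $\xi^2$, so the right side has norm $O(e^{-cm})$ for $|\xi|\le\Xi/2$. Integrating $\partial_\xi(e^{-i\xi t}p_\xi)$ from zero shows that $p_\xi-e^{i\xi t}$ is exponentially small in both $L^2$ spaces.

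The polynomial $p_\xi^2$ has the same integral for both laws, and $\|p_\xi\|_2\le1$. Hence their characteristic functions differ by $O(e^{-cm})$ on $[-\Xi,\Xi]$. They also differ by at most $\xi^2$. After reducing $c$,

$$\int_{-\Xi}^{\Xi}(1+\xi^{-2})|\widehat\mu(\xi)-\widehat\gamma(\xi)|\,\mathrm d\xi=O(e^{-cm}), \tag{5.2}$$

uniformly in $\mu$. Esseen's smoothing inequality [8] proves the assertion about distribution functions.

*Upper bounds.* Take $h=2\pi/\Xi$ in (5.1). The continuous integrable function $M_\pm*(\mu-\gamma)$ has Fourier transform $(-2\xi^{-2}\pm\widehat E_\pm)(\widehat\mu-\widehat\gamma)$, supported in $[-\Xi,\Xi]$. By (5.2), it is uniformly $O(e^{-cm})$. Thus

$$U_m^\pm(s)\le(E_\pm*g)(s)+O(e^{-cm}).$$

Use this for $|s|\le m$, and use the fourth-moment bound $U_m^\pm(s)\le6|s|^{-3}$ elsewhere. Integrating and letting $\varepsilon\downarrow0$ gives both upper bounds.

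*Lower bound.* A real polynomial $p$ of degree at most $m$ satisfies $\|p'\|_2\le\sqrt m\|p\|_2$, so Taylor's formula gives $\|p(\cdot+iw)\|_2\le e^{|w|\sqrt m}\|p\|_2$. Shifting the contour by $i(|\xi|-2\sqrt m)\operatorname{sign}\xi$ yields

$$\left|\int p(t)^2g(t)e^{i\xi t}\,\mathrm dt\right|\le e^{-(|\xi|-2\sqrt m)^2/2}\|p\|_2^2,\qquad|\xi|\ge2\sqrt m. \tag{5.3}$$

Fix $s$ and a minorant $P\le|t-s|$ of degree at most $2m$ with $\mathbb EP(Z)\ge0$. Both $1+|s|+t^2$ and $1+|s|+t^2-P$ are sums of squares with Gaussian means at most $2+|s|$. With $h=\pi/((1+\varepsilon)\sqrt m)$, Poisson summation and (5.3) give, uniformly in $P$,

$$\mathbb EP(Z)=h\sum_{j\in\mathbb Z}(Pg)(s+jh)+O(e^{-cm})\le h\sum_{j\in\mathbb Z}|jh|\,g(s+jh)+O(e^{-cm}).$$

By Euler–Maclaurin summation on the two half-lines, the last expression equals $\mathbb E|Z-s|-h^2g(s)/6+o(h^2)$. Letting $\varepsilon\downarrow0$ gives $\liminf_m mU_m^-(s)\ge\pi^2g(s)/6$. Fatou's lemma completes the proof. □

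5.2. **When the cusp determines the exponent.**

**Proposition 5.2** (Comparison of the two orders)**.** *Both orders in (2.8) are finite. Moreover:*

*(i) for every $a$ there is $b_0(a)>0$ such that $k_1=k_0$ when $b\le b_0(a)$;*

*(ii) if $a\ge3$, then $k_0=k_1=2$ for every $b\le\infty$;*

*(iii) there is $a_0>0$ such that $k_1\le2k_0-1$ for all $a\le a_0$ and $b\le\infty$.*

*Proof.* Lemma 5.1 shows that $k_0$ is finite and that

$$k_0\sim\frac{\pi^2}{6(1-\kappa)}\qquad(a\to0). \tag{5.4}$$

We have $S(r)=\frac12\int(|r-w|-|w|)S''(w)\,\mathrm dw$ and $\int S''=2/a$. For $\mu\in\mathcal M_m$, it follows that

$$\int\rho(y-Rt)\,(\gamma-\mu)(\mathrm dt)\le\frac RaU_m^-(y/R)+\frac R2\int U_m^+\!\left(\frac{y-w}R\right)S''(w)\,\mathrm dw.$$

The left side is also at most $Cm^{-1/2}$, because its integrand has total variation $\pi$. Integrating against $g(y)\le g_0$ gives

$$\Lambda_m(R)\ge\ell(R)-\ell(0)-\min\left\{\frac{g_0R^2}a\,\frac{\pi^2+o(1)}{4m},\ \frac C{\sqrt m}\right\},$$

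where $C$ and the $o(1)$ term do not depend on $a$ or $R$. By (2.5),

$$\ell(R)-\ell(0)\ge\frac{13g_0}{16a}(1-\kappa)\min\{R^2,1/4\}.$$

Therefore $A_m>0$ for every $b$ whenever

$$\frac{\pi^2+o(1)}{4m}<\frac{13}{16}(1-\kappa),\qquad\frac C{\sqrt m}<\frac{13g_0}{64a}(1-\kappa).$$

For fixed $a$, both conditions hold for large $m$, so $k_1$ is finite. Now let $a\to0$ and $m=2k_0-1$. By (5.4), the first left side is asymptotic to $\frac34(1-\kappa)$. The second condition holds eventually because $\sqrt{1-\kappa}/a\to\infty$. This proves (iii).

For (i), Lemma 2.2 and (2.3) give

$$\frac{\Lambda_{k_0}(R)}{R^2}\ge\frac1a\int\omega_{k_0}(s)g(Rs)\,\mathrm ds-\frac{g_0\kappa}a-CR.$$

As $R\to0$, the right side tends to $g_0(\beta_{k_0}-\kappa)/a>0$.

For (ii), (2.7) gives $\omega_2(s)\ge(3^{-1/2}-|s|)_+$. This triangle has mass $1/3$ and normalized second moment $1/18$. Thus $\kappa\le2/a^2<1/3\le\beta_2$, and $k_0=2$. For $R^2\le3$, the upper bound on $S''$ and Jensen's inequality give

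$$\Lambda_2(R)\ge\frac{R^2}a\left(\frac{g_0}3e^{-R^2/36}-\frac9{16\sqrt3\,a}\right)\ge\frac{R^2}a(0.12-0.11).$$

For $R^2\ge3$, put $\sigma^2=1+R^2$. The function

$$\varphi(x)=\frac{\arctan(\sqrt x/a)}x=\int_0^1\frac{a\,\mathrm dv}{\sqrt x\,(a^2+v^2x)}$$

is convex on $(0,\infty)$, since each integrand is a product of positive nonincreasing convex functions. Its tangent at $3\sigma^2$ gives the quartic minorant

$$\rho(r)\ge r^2\{\varphi(3\sigma^2)+\varphi'(3\sigma^2)(r^2-3\sigma^2)\}.$$

Substitute $r=y-Rt$ and average over independent standard normal $y,t$. Since $a\arctan(c/a)$ increases with $a$ for $c>0$,

$$\Lambda_2(R)+\ell(0)\ge\frac13\arctan\frac{\sqrt3\,\sigma}a\ge\frac1a\arctan\frac2{\sqrt3}>\frac{0.85}a.$$

Finally, $\ell(0)\le\mathbb E|Z|/a<0.8/a$, so $A_2>0$. □

Define $\infty=a_1>a_2>\cdots$ by $\kappa(a_m)=\beta_m$. These numbers tend to zero by Lemma 5.1. Numerical evaluation of (2.4) and (2.7), which no proof uses, gives $\beta_2\approx0.402$ and $a_2\approx1.42$.

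**Theorem 5.3** (Exponent of the certified comparison)**.** *In the Gaussian setting of Section 2.1, let $N=\lceil q^\alpha\rceil$ and $\lambda_N=\tau\log N$, with fixed $\alpha>1$ and $\tau>0$. Suppose $a_k<a<a_{k-1}$, where $k\ge2$, and put*

$$\alpha^\star=\max\{2k-1,\,k_1\}.$$

*Then $\mathbb Q(C_0<C_1)\to1$, and the following statements hold.*

*(i) If $\alpha>\alpha^\star$, a polynomial-time certifier accepts with $\mathbb Q$-probability tending to one.*

*(ii) If $\alpha<2k-1$, the comparison is obstructed at degree $q^c$ for some $c>0$. The same holds for every $\alpha<\alpha^\star$, except possibly when $k_1>2k-1$ and $A_{k_1-1}=0$.*

*(iii) If $b\le b_0(a)$, or $a\ge3$, or $a\le a_0$, then $\alpha^\star=2k-1$ and that exception cannot occur. For every $b\le\infty$,*

$$\alpha^\star=3\quad(a\ge3),\qquad\alpha^\star\sim\frac{\pi^2}{3a^2\log(1/a)}\quad(a\to0).$$

*Proof.* Condition (2.2) holds, so Proposition 2.1 gives correct selection. The assumption on $a$ means $\beta_{k-1}<\kappa<\beta_k$, and hence $k_0=k$. Since $N\Delta=q^{\alpha+1+o(1)}$, Theorem 3.4 proves (i).

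If $\alpha<2k-1$, apply Theorem 4.1(a) with $m=k$. If $2k-1\le\alpha<k_1$, minimality of $k_1$ gives $A_{k_1-1}\le0$. Unless equality holds, Theorem 4.1(b) applies with $m=k_1$. Part (iii) follows from Proposition 5.2, (5.4) and $1-\kappa\sim a^2\log(1/a)$. □

## 6. Conclusion

For the Gaussian comparison studied here, the arctangent criterion selects correctly at every sample exponent above one, while certification meets a low-degree obstruction at every exponent between one and three. Only the rows near the cusp supply positive curvature, and their moments have to be checked separately. On small boxes, reducing the loss scale raises the matching exponent through all odd integers from three onward.

We have not decided whether $k_1\le2k_0-1$ also holds for intermediate scales on large boxes, where Theorem 5.3 retains the maximum of two orders. The enclosure width in Theorem 3.4 is matched by an obstruction only for allowances of larger order than $q$. The certificate is valid for arbitrary affine regression data, but its acceptance has not been established for the dependent features generated by a dynamical system.
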